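# Sharp critic-independent guarantees for a universal policy wrapper

Claude

*Autonomous unpublished manuscript*

**Abstract.** CALF-Wrapper switches between a learned base policy and a goal-reaching fallback policy. It trusts the base policy whenever the critic beats a stored reference by a threshold $\nu$. The original reaching-time bound pays for one recovery per possible improvement, that is, for $\tau=(\text{critic range})/\nu$ recoveries. We show that this factor is unnecessary in systems with non-degenerate noise. If the fallback is forced on the goal set, $\tau$ can be replaced by a constant. For the original wrapper it can be replaced by $\min\{\tau,\log t\}$. When the fallback has bounded mean recovery time, the probability of being outside the goal at time $t$ is then $O(\min\{\tau,\log t\}/t)$, plus the tail of the acceptance schedule. We prove matching lower bounds for every recovery-time distribution. The guarantees allow discontinuous and unbounded critics and $\nu=0$, hold at every confidence level, and need no $\mathcal{KL}$ certificate.

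## I. INTRODUCTION

Policies trained by reinforcement learning rarely come with a proof that they reach their goal. Bolychev, Malaniya, Yaremenko, Krasnaya and Osinenko [1] proposed a model-free remedy, *CALF-Wrapper*. It applies the learned *base policy* when the critic improves by at least $\nu$, or at random with summable probabilities. At all other times it applies a trusted *fallback policy*.

Their main result [1, Theorem 2] assumes a continuous critic with bounded superlevel sets and a $\mathcal{KL}$ certificate for the fallback. It asserts an overshoot bound and a reaching time $(\tau+\mathcal T)\tau_f$. Here $\tau_f$ is the fallback's recovery time, $\mathcal T$ bounds the time of the last random acceptance, and $\tau$ is the critic's range divided by $\nu$. With the threshold $\nu=0.01$ used in [1], a critic range of $100$ gives $\tau=10^4$. The bound is void at $\nu=0$.

We observe that a critic improvement is a *record*, and that a noisy closed loop cannot set many records, whatever quantity is being recorded. The difficulty is that every record hands control to an arbitrary policy, which may steer toward further records.

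### A. Key Contributions

- For the wrapper that forces the fallback on the goal set, which is the default in the journal version [2], we bound the number of base actions, the overshoot and the settling time with no dependence on $\tau$ (Theorem 1).
- For the original wrapper, we replace $\tau$ by $\min\{\tau,\log t\}$ and bound the probability of being outside the goal at each individual time (Theorem 2).
- For fixed $\nu>0$, we obtain uniform guarantees without the certificate, continuity, superlevel-set and gating assumptions of [1] (Corollary 1).
- We prove that the rates are optimal (Theorem 3). We also show that the settling-time claim of [1, Theorem 2] fails as stated, which is why Theorem 2 concerns individual times.

We add one hypothesis to those of [1], namely the noise condition in Definition 1. It holds whenever the transition densities of [1] are bounded or continuous. Deterministic systems generally violate it, and Section V shows that it cannot be dropped. Our constants depend on the mixing of the fallback and are not computed. We make no claim about reward.

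### B. Related Work on Policy Wrappers and Records

*Critic-guided switching* originates in CALF [3] and is developed in [1], [2], [4], [5]. The closest work is [2]. It adds a set on which the fallback is forced, and it bounds distance and settling time for $\nu>0$ under an $L^1$ or almost sure $\mathcal{KL}$ certificate. Section V shows that a certificate alone cannot give bounds independent of $\nu$. We borrow from [1] the confinement of base actions to a bounded set and the splitting of a trajectory into fallback runs.

*Runtime switching* to a certified controller goes back to the Simplex architecture [6]. Lu and Mo [7] analyze it for noisy linear systems, with a rule based on the state norm.

*Record theory* shows that the $t$-th term of a continuous i.i.d. sequence is a record with probability $1/t$ [8]. Records with a margin are studied in [9], [10]. Noise alone does not give a logarithmic count, since adversarial sequences with bounded densities can have order $\sqrt t$ records [11]; see [12] for adaptive adversaries. We therefore also use the ergodic structure of the fallback, through Doeblin's theorem [13].

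## II. PROBLEM STATEMENT

### A. Markov Decision Process

The state space $\mathbb S$ is a finite-dimensional normed space, the action space $\mathbb A$ is a compact metric space, and $p(\cdot\mid s,a)$ is the transition kernel. All sets, functions and kernels are Borel. As in [1], the next state satisfies $\|S'\|\le\bar p(s,a)$ almost surely, for a finite upper semicontinuous function $\bar p$.

### B. Policies and Value Functions

The base policy $\pi_b$ and the fallback policy $\pi_f$ are stationary and may be randomized. The critic is any function $\hat v:\mathbb S\to\mathbb R$.

Let $(X_k)$ be the state process under the fallback alone, with kernel $P$ and law $\mathbb P_s$ when $X_0=s$. Put $H_B=\inf\{k\ge0:X_k\in B\}$.

### C. Goal Set, Noise and Goal Reaching Property

The goal set $\mathbb G$ is compact and contains the origin, and $d_{\mathbb G}$ is the distance to it. For $r>0$ let
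$$K_r=\{d_{\mathbb G}\le r\},\qquad r^+=\max\Big\{r,\ \sup_{K_r\times\mathbb A}\bar p\Big\}<\infty .$$
One step from $K_r$ ends in $K_{r^+}$.

**Definition 1 (Non-degenerate noise).** The system has *non-degenerate noise* if there are $\alpha\in(0,1]$, an integer $\kappa\ge1$ and finite measures $\mu_r$, $r>0$, such that
$$\mathbb P[S_\kappa\in B]\le 1-\alpha+\mu_r(B)$$
for every set $B$, every initial state in $K_r$, and every randomized history-dependent choice of actions.

This is a controlled form of Doeblin's condition. Integrating it over the level sets of a function $f\ge0$ with $f(S_\kappa)\le b$ almost surely gives
$$\mathbb E f(S_\kappa)\le(1-\alpha)b+\int f\,d\mu_r. \tag{1}$$

The condition holds in each of the following cases.

1. *The densities are bounded for $s$ in bounded sets.* Take $\alpha=\kappa=1$ and a multiple of Lebesgue measure on $K_{r^+}$.
2. *The densities are continuous in $(s,a)$.* By Scheffé's lemma, the laws $p(\cdot\mid s,a)$ with $s\in K_r$ form a compact set in total variation. Take $\kappa=1$, $\alpha=1/2$, and the sum of the laws in a finite $1/2$-net.
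3. *The system is an Euler scheme with velocity noise:* $x'=x+\Delta w$ and $w'=F(x,w,a)+\xi$, with $\xi$ i.i.d., bounded and of bounded density. Under any control, $(w_1,w_2)$ has a bounded density, and hence so does $(x_2,w_2)$. Take $\alpha=1$ and $\kappa=2$.

**Definition 2 ([1]).** The fallback has the *$\varepsilon$-improbable goal reaching property* if $\mathbb P_s[d_{\mathbb G}(X_k)\to0]\ge1-\varepsilon$ for every $s$.

An *almost sure certificate* is a function $\beta\in\mathcal{KL}$ such that $d_{\mathbb G}(X_k)\le\beta(d_{\mathbb G}(s),k)$ for all $k$, $\mathbb P_s$-almost surely, for every $s$.

## III. PROPOSED APPROACH

### A. Action Selection Mechanism and Its Consequences

*1) Decision rule.* We analyze the following common form of the wrappers in [1] and [2].

> **Algorithm 1 (CALF-Wrapper).**
>
> **Require:** $\pi_f$, $\pi_b$, $\hat v$; a threshold $\nu\ge0$; probabilities $\rho_t(s)\le\bar\rho_t$ with $\sum_t\bar\rho_t<\infty$; an override set $O$; initial values $S_0=s_0$ and $v_0^\dagger$.
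>
> For $t=0,1,\dots$:
> 1. Let $I_t=\{s:\hat v(s)\ge v_t^\dagger+\nu\text{ and }\hat v(s)>v_t^\dagger\}$. Draw an independent uniform $U_t\in[0,1]$.
> 2. If $S_t\notin O$, and either $S_t\in I_t$ or $U_t<\rho_t(S_t)$, act by $\pi_b$. Otherwise act by $\pi_f$.
> 3. Set $v_{t+1}^\dagger=\hat v(S_t)$ if $S_t\in I_t$, and $v_{t+1}^\dagger=v_t^\dagger$ otherwise.

The wrapper of [1] has $O=\varnothing$, $\nu>0$ and $v_0^\dagger=\hat v(s_0)$. The default in [2] is $O=\mathbb G$. Freezing the reference on $O$ amounts to replacing $\hat v$ by $v_0^\dagger$ there, so that variant is covered as well.

A time $t$ at which $\pi_b$ acts is a *base step*. It is a *critic step* if $S_t\in I_t$, and a *random step* otherwise. Let $N_{[a,b]}$ count the base steps in $[a,b]$, and put
$$N_T=N_{[0,T]},\qquad R_t=\sum_{k\ge t}\bar\rho_k,\qquad R=R_0,\qquad \tau=\Big\lfloor\frac{(\sup\hat v-v_0^\dagger)_+}{\nu}\Big\rfloor .$$
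We set $\tau=\infty$ if $\nu=0$ or $\sup\hat v=\infty$. There are at most $\tau$ critic steps. The *settling time* is
$$\Theta=\inf\{t:S_k\in\mathbb G\text{ for all }k\ge t\}.$$

*2) Confinement.* A wrapper is *$r$-confined* if $s_0\in K_r$, $\{\hat v>v_0^\dagger\}\subset K_r$, and every $\rho_t$ vanishes outside $K_r$. The hypotheses of [1, Theorem 2] imply confinement, with a single $r$ for all $s_0\in K_{d^\circ}$.

*3) Intuition.* We cut the range of the critic into cells that the fallback is unlikely to hit before it passes them. Noise then limits each cell to a bounded expected number of records. Boundedly many cells suffice outside the goal, and $O(\log T)$ cells suffice inside it up to time $T$.

### B. Theoretical Analysis

Throughout this subsection we assume:

- **(H1)** The system has non-degenerate noise.
- **(H2)** The fallback has the $\varepsilon$-improbable goal reaching property for some $\varepsilon<1$.

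Fix $r>0$. With suprema taken over $s\in K_{r^+}$, define
$$\Phi(\delta)=\sup_s\mathbb P_s\Big[\sup_k d_{\mathbb G}(X_k)>\delta\Big],\qquad \Psi(L)=\sup_s\mathbb P_s[X_k\notin\mathbb G\text{ for some }k\ge L],$$
$$m(T)=1+\sup_s\sum_{k=0}^T\mathbb P_s[X_k\notin\mathbb G].$$
These quantities describe the fallback alone. Proposition 1 shows that $\Phi(\delta)\to0$, $\Psi(L)\to0$ and $m(T)=o(T)$.

The letter $C$ denotes finite constants that depend only on the system, $\mathbb G$, $\pi_f$ and $r$. Given $r$, they do not depend on $\pi_b$, $\hat v$, $\nu$, the schedule, $O$ or the initial values.

**Theorem 1.** *Every $r$-confined wrapper with $O\supset\mathbb G$ satisfies the following claims.*

- **(C1)** *(Number of base steps)* $\ \mathbb E N_\infty\le C(1+R)$.
- **(C2)** *(Overshoot)* $\ \mathbb P[\sup_t d_{\mathbb G}(S_t)>\delta]\le C(1+R)\Phi(\delta)$ *for all $\delta>0$.*
- **(C3)** *(Settling time) For all integers $t\ge0$ and $n,L\ge1$,*
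$$\mathbb P[\Theta>t+nL]\le R_t+C(1+R)\Psi(L)+Ce^{-n/C}.$$

Thus, at any confidence level, one overshoot bound and one deterministic settling time serve all $r$-confined wrappers with $O\supset\mathbb G$ and a given majorant $\bar\rho$. The time $t+nL$ takes the place of $(\tau+t)\tau_f$ in [1].

**Theorem 2.** *Let $n_T=1+R+\min\{\tau,\log T\}$. Every $r$-confined wrapper, in particular one with $O=\varnothing$, satisfies the following claims for all integers $t,T\ge2$.*

- **(C4)** *(Number of base steps and overshoot)*
$$\mathbb E N_T\le Cn_T,\qquad \mathbb P\Big[\sup_{k\le T}d_{\mathbb G}(S_k)>\delta\Big]\le Cn_T\Phi(\delta).$$
*Here $T=\infty$ is allowed when $\tau<\infty$.*
- **(C5)** *(Time outside the goal)* $\ \mathbb E\,\#\{k\le T:S_k\notin\mathbb G\}\le Cn_T\,m(T)$.
- **(C6)** *(Reaching rate)*
$$\mathbb P[S_t\notin\mathbb G]\le R_{\lceil t/2\rceil}+C\,\frac{n_t\,m(t)}{t}.$$
- **(C7)** *(Certified fallback) If the fallback has an almost sure certificate, then $m$ is bounded. If in addition $P$ has only one invariant probability measure, then*
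$$\mathbb P[S_t\notin\mathbb G]\le R_{\lceil t/2\rceil}+C/t .$$

*Proof of Theorems 1 and 2.* Write $K=K_r$ and $\mu=\mu_r$. Let $\mathcal F_t$ be generated by $S_0,\dots,S_t$ and $U_0,\dots,U_t$. The sets $I_t$ are decreasing superlevel sets of $\hat v$, and all base steps occur in $K$. From any stopping time up to and including the next base step, the state can be coupled to agree with a copy of $X$.

We use a standard second-moment inequality. For finitely many adapted indicators $\chi_k$,
$$\mathbb E\Big[\sum_{i\ge k}\chi_i\,\Big|\,\mathcal F_k\Big]\le b\ \text{ for all }k\quad\Longrightarrow\quad \mathbb E\Big(\sum_k\chi_k\Big)^2\le2b^2. \tag{2}$$
It follows from $(\sum_k\chi_k)^2\le2\sum_k\chi_k\sum_{i\ge k}\chi_i$.

The proof rests on four propositions.

**Proposition 1.** *There are constants $c\ge1$ and $\theta\in(0,1)$, and disjoint absorbing sets $D_1,\dots,D_J\subset K$ for $P$, carrying invariant probabilities $\lambda_1,\dots,\lambda_J$, with the following properties. Put $D=\bigcup_jD_j$.*

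*(a) For $s\in D_j$ and every set $B$,*
$$P^k(s,B)\le c\lambda_j(B)+c\theta^k,\qquad \mathbb E_sH_B\le c/\lambda_j(B).$$

*(b) For every $s$ and $T$,*
$$\sum_{k\le T}P^k(s,D^c)\le C\Big(1+\sum_{k\le T}P^k(s,K^c)\Big).$$

*(c) Each $\lambda_j(\mathbb G)=1$. From every state, $X$ almost surely enters $D$ and eventually stays in $\mathbb G$.*

*(d) $\Phi(\delta)\to0$, $\Psi(L)\to0$ and $m(T)=o(T)$.*

*Proof.* We use Doeblin's theorem [13, Ch. V, §5]. Suppose a Markov kernel $Q$ admits a finite measure $\varphi$, an integer $\kappa$ and a number $a>0$ such that $Q^\kappa(s,B)\le1-a$ for all $s$ whenever $\varphi(B)\le a$. Then there are finitely many disjoint absorbing sets $D_j$, with invariant probabilities $\lambda_j$ and periods $q_j$, for which two quantities decay exponentially in $k$, uniformly in $s$:

- the probability of being outside $\bigcup_jD_j$ at time $k$;
- for $s\in D_j$, the total variation distance between $q_j^{-1}\sum_{i<q_j}Q^{k+i}(s,\cdot)$ and $\lambda_j$.

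Apply this to $X$ sent to an absorbing point $\partial$ on leaving $K$. By (H1), the hypothesis holds with $\varphi=\mu|_K+\delta_\partial$ and $a=\alpha/2$. The class containing $\partial$ has invariant law $\delta_\partial$, so its states reach $\partial$ exponentially fast. Discard that class. The remaining classes are absorbing for $P$, and for suitable $c,\theta$,
$$\mathbb P_s[X_0,\dots,X_k\in K\setminus D]\le c\theta^k. \tag{3}$$

(a) The first inequality holds because $P^k(s,B)$ is at most $q_j$ times the average over one period. For the second, put $u=\lambda_j(B)$. Summing over periods gives $|\sum_{k<n}P^k(s,B)-nu|\le c_0$, uniformly in $n$, $B$ and $s\in D_j$. The strong Markov property at $H_B$ then gives
$$nu-c_0\le u\,\mathbb E_s[n-H_B\wedge n]+c_0 .$$
So $u\,\mathbb E_s[H_B\wedge n]\le2c_0$. Let $n\to\infty$ and enlarge $c$.

(b) Each sojourn in $K\setminus D$ starts at time $0$ or just after a visit to $K^c$. By (3), its conditional mean length is at most $c/(1-\theta)$.

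(c) By (H2) and the Markov property, the conditional probability of convergence to $\mathbb G$ given $X_0,\dots,X_k$ is at least $1-\varepsilon$. By Lévy's zero–one law it tends to the indicator of convergence. Hence convergence is almost sure.

In particular $X$ eventually stays in $K$, so it enters $D$ by (3). Convergence and invariance give $\lambda_j(\mathbb G)=1$. Finally, (a) with $B=\mathbb G^c$ and the Borel–Cantelli lemma show that $X$ eventually stays in $\mathbb G$.

(d) Let $f_L(s)=\mathbb P_s[X_k\notin\mathbb G\text{ for some }k\ge L]$. By (c), $f_L\downarrow0$ pointwise. Given a radius $x$, choose $x'$ so that the first $\kappa$ steps from $K_x$ stay in $K_{x'}$. By (1),
$$\sup_{K_x}f_{L+\kappa}\le(1-\alpha)\sup_{K_{x'}}f_L+\int f_L\,d\mu_x .$$
The integral tends to $0$. So $\psi(x)=\lim_L\sup_{K_x}f_L$ satisfies $\sup_x\psi(x)\le(1-\alpha)\sup_x\psi(x)$. Since $\psi\le1$, this forces $\psi\equiv0$.

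The same argument applies to $\mathbb P_s[\sup_kd_{\mathbb G}(X_k)>\delta]$ for $\delta\ge x'$. Lastly, $m(T)\le1+\sum_{k\le T}\Psi(k)=o(T)$. $\square$

**Proposition 2.** *(a) If $O\supset\mathbb G$, then $\mathbb E[N_{[t_0,\infty]}\mid\mathcal F_{t_0}]\le C(1+R_{t_0})$.*

*(b) If $O=\varnothing$ and $\max\{1,t_0\}\le T<\infty$, then*
$$\mathbb E[N_{[t_0,T]}\mid\mathcal F_{t_0}]\le C\Big(1+R_{t_0}+\sum_j\log\big(1+T\lambda_j(I_{t_0})\big)\Big).$$

*Proof.* Condition on $\mathcal F_{t_0}$ and write $I=I_{t_0}$. In case (a) put $T=\infty$. The expected number of random steps is at most $1+R_{t_0}$, so it remains to count critic steps. An integer $L\ge1$ and a number $\eta\in(0,1/2]$ will be chosen below, depending only on the data that determine $C$.

*Step 1: cells.* In case (a) let $\omega=\sum_{k<2L}\mu P^k$. In case (b) let
$$\omega(ds)=\sum_{k<2L}\mu P^k(ds)+\sum_j\frac{\mathbf 1_I(s)\,\lambda_j(ds)}{y_j(s)+1/T},\qquad y_j(s)=\lambda_j\{\hat v\ge\hat v(s)\}.$$
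We have $\lambda_j\{y_j\le y\}\le y$ for every $y\ge0$. Since $y\mapsto1/(y+1/T)$ decreases, the $j$-th added term has mass at most
$$\int_0^{\lambda_j(I)}\frac{dy}{y+1/T}=\log(1+T\lambda_j(I)).$$

Take the image of $\omega$ under $\hat v$, and cut $\mathbb R$ at its quantiles of levels $\eta,2\eta,\dots$ below $\omega(\mathbb S)$. This partitions $\mathbb R$ into at most $1+2\omega(\mathbb S)/\eta$ *cells*. Each cell is either a single point or an open interval $\Gamma$ with $\omega\{\hat v\in\Gamma\}\le\eta$.

*Step 2: a pathwise count.* Consider a critic step $\sigma\in[t_0,T]$ whose value $\hat v(S_\sigma)$ lies in the cell $\Gamma$. Say that $\sigma$ *repeats* if the first base step at or after $\sigma+\kappa$ exists, occurs by time $T$, and is a critic step with value in $\Gamma$.

Values at critic steps increase strictly. So if $\sigma$ does not repeat, one of two things happens.

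- No critic step in $[\sigma+\kappa,T]$ has its value in $\Gamma$. Each cell accounts for at most $\kappa$ such $\sigma$.
- The first base step at or after $\sigma+\kappa$ is a random step $z\le T$. If $\sigma<\sigma'$ lead to the same $z$, then $\sigma'<\sigma+\kappa$. So each $z$ accounts for at most $\kappa$ such $\sigma$.

Therefore
$$\#\{\text{non-repeating critic steps}\}\le\kappa\big(\#\{\text{cells}\}+\#\{\text{random steps}\}\big). \tag{4}$$

*Step 3: the probability of a repeat.* We claim that a critic step $\sigma$ repeats with conditional probability at most $1-\alpha/2$, given $\mathcal F_\sigma$. A repeat is impossible in a one-point cell. For an interval $\Gamma$, we find $f:\mathbb S\to[0,1]$ such that
$$\mathbb P[\sigma\text{ repeats}\mid\mathcal F_{\sigma+\kappa}]\le f(S_{\sigma+\kappa}),\qquad \int f\,d\mu\le\alpha/2 .$$
Since $S_\sigma\in K$, the claim then follows from (1).

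In case (a), take $B=\{\hat v\in\Gamma\}\setminus\mathbb G$ and $f(s)=\mathbb P_s[H_B<\infty]$. Then $\int f\,d\mu\le\eta+\int f_{2L}\,d\mu$, with $f_{2L}$ as in the proof of Proposition 1(d). This is at most $\alpha/2$ for large $L$ and small $\eta$.

In case (b), take $B=I\cap\{\hat v\in\Gamma\}$ and $A=\{\hat v\ge\sup\Gamma\}$. On a repeat, the improvement set is constant from time $\sigma+\kappa$ to the next base step. It contains a point of $B$, and hence all of $A$. So the state reaches $B$ before $A$, and we may take
$$f(s)=\mathbb P_s[X_k\in B\text{ and }H_A>k\text{ for some }k\le T].$$

For $s\in B$ we have $y_j(s)\le\lambda_j(B)+\lambda_j(A)$. Thus $\omega(B)\le\eta\le1/2$ implies
$$\frac{\lambda_j(B)}{\lambda_j(A)+1/T}\le2\eta .$$
For $s\in D_j$, the Markov property at $\lfloor k/2\rfloor$ and Proposition 1(a) give
$$\begin{aligned}
\sum_{k=L}^T\mathbb P_s[X_k\in B,\ H_A>k]
&\le\sum_{k=L}^T\mathbb P_s\big[H_A>\lfloor k/2\rfloor\big]\big(c\lambda_j(B)+c\theta^{k/2}\big)\\
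&\le c\lambda_j(B)\min\Big\{\frac{2c}{\lambda_j(A)},\,T\Big\}+c\sum_{k\ge L}\theta^{k/2}\\
&\le8c^2\eta+c\sum_{k\ge L}\theta^{k/2}.
\end{aligned}$$
In the definition of $f$, separate the times $k<2L$ and apply the Markov property at time $L$ to the others. This gives
$$\int f\,d\mu\le\eta+\mu P^L(D^c)+\mu(\mathbb S)\Big(8c^2\eta+c\sum_{k\ge L}\theta^{k/2}\Big).$$
By Proposition 1(c), $\mu P^L(D^c)\to0$. So the right side is at most $\alpha/2$ for large $L$ and small $\eta$.

*Step 4: summation.* By Step 3, the expected number of critic steps is at most $2/\alpha$ times the expected number of non-repeating ones. Combine this with (4) and Step 1. $\square$

A *leg* is a stretch of time that starts at $0$ or just after a base step. It ends with the next base step, if there is one. Every leg starts in $K_{r^+}$.

**Proposition 3.** *Let $T\le\infty$ and $M_T=1+\mathbb EN_T<\infty$. Consider the legs that start by time $T$.*

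*(a) The probability that one of them leaves $K_\delta$ is at most $M_T\Phi(\delta)$. The probability that one of them is outside $\mathbb G$ at least $L$ steps after its start is at most $M_T\Psi(L)$.*

*(b) For finite $T$, the expected time spent in $[0,T]$ outside $\mathbb G$ is at most $M_Tm(T)$. The expected time outside $D$ is at most $CM_Tm(T)$.*

*Proof.* There are at most $1+N_T$ such legs. Given the past at its start, each is an initial segment of a copy of $X$. Sum the conditional bounds over the legs, using Proposition 1(b) for the last assertion. $\square$

For the next proposition, fix $t\ge2$ and put $t_0=\lceil t/2\rceil$ and $\gamma=1/(4c^2)$. Let $\ell$ be the least positive integer with $\theta^\ell\le\gamma/t$, so that $\ell\le C\log t$.

**Proposition 4.** *Suppose $O=\varnothing$ and $R_{t_0}=0$. For $y\in[1/t,1]$ let*
$$\Lambda_j(y)=\#\{k\in[t_0,t]:S_k\in D_j,\ \lambda_j(I_k)>y\}.$$
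*Then $\mathbb E\Lambda_j(y)^2\le C(1/y+\log^2t)^2$.*

*Proof.* Let $A$ be a superlevel set of $\hat v$, strict or not, with $u=\lambda_j(A)>y$. Define its lower part
$$B=\big\{x\in A:\lambda_j\{\hat v>\hat v(x)\}>(1-\gamma)u\big\}.$$
If nonempty, $B$ is a countable increasing union of sets $A\cap\{\hat v\le\hat v(x)\}$ with $x\in B$. Each of these has measure below $\gamma u$, so $\lambda_j(B)\le\gamma u$.

Let $s\in D_j$ and $h=\mathbb E_sH_A<\infty$. Proposition 1(a) gives
$$h\le\ell+\frac cu\,\mathbb P_s[H_A\ge\ell].$$
It also gives $P^\ell(x,B)\le2c\gamma u=u/(2c)$ for $x\in D_j$. Hence
$$\mathbb P_s[H_A\ge\ell,\ X_{H_A}\in B]\le\sum_{k\ge\ell}\mathbb P_s[H_A>k-\ell]\,\frac u{2c}=\frac{hu}{2c}.$$
Subtracting, $\mathbb P_s[X_{H_A}\notin B]\ge u(h-2\ell)/(2c)$, that is,
$$h\le2\ell+\frac{2c}u\,\mathbb P_s[X_{H_A}\notin B]. \tag{5}$$

Now condition on $\mathcal F_k$, where $k\in[t_0,t]$. Cover the times from $k$ on that are counted by $\Lambda_j(y)$ with successive *stays*. A stay begins at the first counted time $\sigma$ not yet covered, and ends with the first critic step at or after $\sigma$. There are at most $1+N_{[k,t]}$ stays, so their expected number is at most $C\log t$ by Proposition 2(b).

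For a stay beginning at $\sigma$, take $A=I_\sigma$ and $s=S_\sigma$ above. Its conditional mean length is $1+h$. Call it *successful* if it ends outside $B$. A success reduces $\lambda_j(I)$ from $u$ to at most $(1-\gamma)u$, and every stay begins with $u>y$. So the sum of $1/u$ over successful stays is at most $1/(\gamma y)$ on every path.

Summing (5), the expected total length of the stays is at most
$$(2\ell+1)\,C\log t+\frac{2c}{\gamma y}.$$
Now apply (2). $\square$

*Conclusion of the proof of Theorem 1.* Claims (C1) and (C2) follow from Propositions 2(a) and 3(a).

For (C3), switch off random acceptance from time $t$ on. This changes the trajectory with probability at most $R_t$. By Proposition 2(a) and Markov's inequality, there is a positive integer $b\le C$ such that, from any stopping time at or after $t$, at least $b$ further base steps occur with conditional probability at most $1/2$. Iterating gives
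$$\mathbb P[N_{[t,\infty]}\ge n]\le2^{-\lfloor n/b\rfloor}.$$

By Proposition 3(a), except with probability $C(1+R)\Psi(L)$, every leg is in $\mathbb G$ from $L$ steps after its start. Base steps occur outside $\mathbb G$, so every finite leg then has length at most $L$. If also $N_{[t,\infty]}\le n-1$, the last leg starts by time $t+(n-1)L$. Then $\Theta\le t+nL$, which proves (C3).

*Conclusion of the proof of Theorem 2.* Replace $\pi_b$ by $\pi_f$ on $O$, and then set $O=\varnothing$. This preserves the law of the states and can only increase $N_T$. Claims (C4) and (C5) follow from Propositions 2(b) and 3, together with $\mathbb EN_\infty\le\tau+R$.

For (C6), switch off random acceptance from time $t_0=\lceil t/2\rceil$ on, at a cost of $R_{t_0}$ in probability. Put $q=\lfloor t/(16J)\rfloor$. By enlarging $C$, we may assume $t$ is so large that $q\ge t/(32J)$ and $[t_0,t-\ell]$ contains at least $t/4$ integers.

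*Step 1: many undisturbed visits.* Let $\zeta_{j,a}$ be the time of the $a$-th visit to $D_j$ at or after $t_0$. Let $\mathcal E_{j,a}$ be the event that $\zeta_{j,a}\le t-\ell$ and no base step occurs in $[\zeta_{j,a},\zeta_{j,a}+\ell-1]$. Let $Y$ be the time spent outside $D$ during $[t_0,t]$.

If $Y\le t/8$, some class $D_j$ is visited at least $2q$ times in $[t_0,t-\ell]$. For that class, each base step rules out at most $\ell$ of the events $\mathcal E_{j,a}$. If also $\ell N_{[t_0,t]}\le q/2$, at least $q/2$ of these events with $q<a\le2q$ occur.

By Proposition 2(b) and (2),
$$\mathbb P[\ell N_{[t_0,t]}>q/2]\le C\log^4t/t^2\le C/t .$$
Consequently,
$$\mathbb P[S_t\notin\mathbb G]\le\mathbb P[Y>t/8]+\frac Ct+\frac2q\sum_{j=1}^J\sum_{a=q+1}^{2q}\mathbb P[S_t\notin\mathbb G,\ \mathcal E_{j,a}]. \tag{6}$$

*Step 2: the improvement set is small at these visits.* Fix $j$ and $a>q$. Write $\zeta=\zeta_{j,a}$. Put $u=\lambda_j(I_\zeta)$ if $\zeta\le t$, and $u=0$ otherwise.

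Because the sets $I_k$ decrease, $u>y$ implies $\Lambda_j(y)>q$. Proposition 4 therefore gives
$$\mathbb P[u>y]\le C\big((ty)^{-2}+t^{-2}\log^4t\big),\qquad 1/t\le y\le1 .$$
Integrating,
$$\mathbb E\big[u\,(1+\log(1+tu))\big]\le\frac2t+\int_{1/t}^1\big(2+\log(1+ty)\big)\,\mathbb P[u>y]\,dy\le\frac Ct. \tag{7}$$

*Step 3: the next critic step.* Let $w(x,i)$ be the probability of being outside $\mathbb G$ exactly $i$ steps after a critic step at state $x$, with random acceptance switched off. Such a step resets the reference to $\hat v(x)$. So $w$ depends neither on the earlier history nor on the time of the step.

For $x\in I_\zeta$, the wrapper started at $x$ with reference $v_\zeta^\dagger$ is $r$-confined. Propositions 2(b) and 3(b) give
$$\sum_{i=0}^tw(x,i)\le W:=C\,m(t)\Big(1+\min\Big\{\tau,\ \sum_{j'}\log\big(1+t\lambda_{j'}(I_\zeta)\big)\Big\}\Big).$$

On $\mathcal E_{j,a}$, either there is no base step in $[\zeta,t]$, or the first one occurs at a time $\zeta+k$ with $k\ge\ell$. On $\{\zeta\le t-\ell\}$, Proposition 1(a),(c) thus yields
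$$\begin{aligned}
\mathbb P[S_t\notin\mathbb G,\ \mathcal E_{j,a}\mid\mathcal F_\zeta]
&\le P^{t-\zeta}(S_\zeta,\mathbb G^c)+\sum_{k=\ell}^{t-\zeta}\int_{I_\zeta}P^k(S_\zeta,dx)\,w(x,t-\zeta-k)\\
&\le C\theta^\ell+c\int_{I_\zeta}\lambda_j(dx)\sum_{i=0}^tw(x,i)\\
&\le C/t+c\,uW .
\end{aligned} \tag{8}$$
In the second line, the bound on $P^k$ was extended from sets to $[0,1]$-valued functions by integrating over level sets.

*Step 4: assembly.* We have $W\le Cn_tm(t)$, so (7) gives $\mathbb E[uW]\le Cn_tm(t)/t$. Proposition 3(b) and Markov's inequality give $\mathbb P[Y>t/8]\le Cn_tm(t)/t$. Substituting into (8) and (6) proves (C6).

For (C7), let $\beta$ be an almost sure certificate. Every visited state lies in $K_{\beta(r^+,0)}$, and from that set $X$ stays in $K$ after a bounded number of steps. By Proposition 1(b), its expected total time outside $D$ is bounded. By Proposition 1(a),(c), so is its expected total time outside $\mathbb G$. Hence $m$ is bounded.

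Summing over legs and using Proposition 2(b), the conditional expectation of the remaining part of $Y$ is always at most $C\log t$. By (2), $\mathbb P[Y>t/8]\le C\log^2t/t^2$.

If the invariant probability is unique, then $J=1$. So $W\le C(1+\log(1+tu))$, and (7) gives $\mathbb E[uW]\le C/t$. Now (6) and (8) prove (C7). $\blacksquare$

When $\nu>0$ is fixed, confinement can be dropped.

**Corollary 1.** *Fix $\nu>0$, a summable majorant $\bar\rho$, and a critic that is bounded above on $\mathbb S$ and bounded below on bounded sets. Let $v_0^\dagger=\hat v(s_0)$. For all $d^\circ,\eta>0$ there are finite $\delta,M,T$ such that, for every $s_0\in K_{d^\circ}$, every $\pi_b$ and every $O$,*
$$\mathbb P\Big[\sup_td_{\mathbb G}(S_t)\le\delta\ \text{ and }\ \#\{t:S_t\notin\mathbb G\}\le M\Big]\ge1-\eta,\qquad \inf_{t\ge T}\mathbb P[S_t\in\mathbb G]\ge1-\eta .$$
*If $O\supset\mathbb G$, then also $\mathbb P[\Theta\le T]\ge1-\eta$.*

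*Proof.* We have $\tau\le\tau^\circ:=(\sup\hat v-\inf_{K_{d^\circ}}\hat v)/\nu$, so $\mathbb EN_\infty\le\tau^\circ+R$. By Markov's inequality, one integer $n$ satisfies $\mathbb P[N_\infty>n]\le\eta/4$ for all the wrappers considered.

Set $x_0=d^\circ$. By Proposition 1(d), choose $\delta_i\ge x_i$ so that $X$, started in $K_{x_i}$, leaves $K_{\delta_i}$ with probability at most $\eta/(4(n+1))$. Set $x_{i+1}=\delta_i^+$ and $\delta=\delta_n$. By induction over the first $n+1$ legs, the trajectory stays in $K_\delta$ with probability at least $1-\eta/2$.

Outside $K_\delta$, replace $\hat v$ by $v_0^\dagger$ and $\rho_t$ by $0$. The new wrapper is $\delta$-confined, has $\tau\le\tau^\circ$, and agrees with the old one on that event. Apply Proposition 3(a) to it, with the bound on $N_\infty$, to obtain $M=(n+1)L$ for large $L$. Claims (C6) and (C3), with $m(t)=o(t)$, supply $T$. In each case the additional error can be made at most $\eta/2$. $\blacksquare$

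## IV. ENVIRONMENTS

We test the bounds on three environments that can be analyzed exactly. In each, $\mathbb S=\mathbb R$, $\mathbb G=[-1,1]$, $\mathbb A=\{0,1\}$ and $\bar p(s,a)=|s|+3$. The fallback plays $0$. The base policy plays $1$, which sends any state to a uniform point of $(2,3]$. We take $O=\varnothing$, $\rho_t=\bar\rho_t=0$, $v_0^\dagger=\hat v(s_0)$ and $r=1$.

### A. Reset Environment

Action $0$ sends every state to a uniform point of $\mathbb G$. Both (H1) and (H2) hold. The invariant law is unique, and $\beta(d,t)=de^{-t}$ is an almost sure certificate.

### B. Dyadic Environment

For $k\ge1$, action $0$ sends $(2^{-k-1},2^{-k}]$ to a uniform point of $(2^{-k},2^{-k+1}]$. It sends every other state to a uniform point of $(1/2,1]$. The same $\beta$ is an almost sure certificate, but the densities are unbounded.

### C. Two-Class Environment

Fix a random variable $Z$ with values in the positive integers, and let $Q_k=(k+1,k+2]$ for $k\ge1$. Action $0$ works as follows.

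- From $[-1,0)$, the next state is uniform on $[-1,0)$.
- From $Q_k$, it is uniform on $Q_{k+1}$ with probability $\mathbb P[Z>k\mid Z\ge k]$, read as $0$ if undefined. Otherwise it is uniform on $[0,1]$.
- From any other state, it is uniform on $[0,1]$.

All densities are at most $1$, and (H2) holds. An undisturbed recovery from $Q_1$ has the law of $Z$. Since $K_{r^+}=[-6,6]$ meets only $Q_1,\dots,Q_4$, we have $m(t)\asymp\mathbb E\min\{Z,t\}$, with constants depending on the law of $Z$.

## V. SHARPNESS RESULTS

*The reset environment.* Take $\hat v(s)=-|s|$, $\nu=1/2$ and $s_0=1/2+h$ with $0<h\le1/2$. The only critic step occurs at the first visit to $[-h,h]$. Therefore
$$\mathbb P[d_{\mathbb G}(S_{t+1})>1]=h(1-h)^{t-1},\qquad t\ge1. \tag{9}$$
For $h=1/t$ this is at least $1/(et)$, so the rate in (C7) is optimal.

All hypotheses of [1, Theorem 2] hold here with $\varepsilon=0$, $d^\circ=1$ and $d^*=1/2$. Its second and third claims would give $d_{\mathbb G}(S_t)\le1/2$ almost surely after a deterministic time, which contradicts (9). Moreover, $\mathbb P[\Theta>t]\ge(1-h)^t\to1$ as $h\to0$. So the original wrapper has no settling-time bound that is uniform over $s_0\in\mathbb G$, at any positive confidence level.

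*The role of noise.* In the dyadic environment take $\hat v(s)=-|s-1|$, $\nu=1/2$ and $s_0=2^{-k}$. No critic step occurs before time $k$, and $S_k$ is uniform on $(1/2,1]$. Hence
$$\mathbb P[S_{k+1}\notin\mathbb G]=1-2^{1-k},$$
although $\tau\le1$ and $m\le2$. Thus (C6) fails without (H1).

Theorem 1 fails without (H1) as well. Take $s'=s+a$ with $|a|\le1$, $O=\mathbb G=[-1,1]$, $s_0=4$, $\hat v(s)=-|s|$ and $0<\nu\le1$. Let the fallback move toward $0$ as fast as possible, and let the base policy play $-\nu$. From $S_1=3$, the wrapper takes at least $2/\nu$ consecutive base steps.

*The general rate.* The two-class environment shows that the joint dependence on $\tau$, $t$ and $m$ in Theorem 2 is exact.

**Theorem 3.** *For every law of $Z$ there is $c_Z>0$ with the following property. Given an integer $t\ge4$ and $\tau_0\in[2,\infty]$, put $b=\min\{t,\ \min\{\tau_0,\log t\}\,m(t)\}$. The two-class environment admits a $1$-confined wrapper with $\nu=1$, $\tau\le\tau_0$, and a continuous critic with bounded superlevel sets, such that*
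$$\mathbb P[S_t\notin\mathbb G]\ge c_Z\,b/t,\qquad \mathbb E\,\#\{k\le2t:S_k\notin\mathbb G\}\ge c_Z\,b .$$

*Proof.* Let $g=\lfloor\min\{\tau_0-2,\tfrac12\log t\}\rfloor$ and $q=\lfloor g/8\rfloor$. Then $q+1\ge\min\{\tau_0,\log t\}/24$. Take $s_0=-1$ and
$$\hat v(s)=\begin{cases}\max\{0,\,2+ts\},&-1\le s\le0,\\ 2+\min\{-\log(1-s),\,g\},&0\le s\le1.\end{cases}$$
Extend $\hat v$ continuously so that it is at most $2+g$, is negative for $|s|\ge2$, and tends to $-\infty$ as $|s|\to\infty$. The wrapper is $1$-confined, and $\tau=g+2\le\tau_0$.

The first critic step $\sigma$ is the first visit to $[-1/t,0)$. Thus $\mathbb P[\sigma=k]\ge1/(et)$ for $1\le k\le t$, and the process from $\sigma$ on is independent of $\sigma$. Let $V$ be the expected time outside $\mathbb G$ during the $t-1$ steps after $\sigma$. Summing over the value of $\sigma$ gives
$$\mathbb P[S_t\notin\mathbb G]\ge\frac V{et},\qquad \mathbb E\,\#\{k\le2t:S_k\notin\mathbb G\}\ge\frac Ve .$$

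It remains to bound $V$ from below. At successive visits to $[0,1]$, the values $\hat v-2$ are independent standard exponentials truncated at $g$. Just after $\sigma$, the shifted reference $y=v^\dagger-2$ lies in $[-1,0)$.

Whenever $y+1\le g$, another critic step occurs after a mean number $e^{y+1}\le\sqrt t$ of such visits. By memorylessness, it replaces $y$ by $\min\{y+1+\xi,g\}$, where $\xi$ is a fresh standard exponential. So at least $q$ further critic steps occur if $\sum_{i\le q}(1+\xi_i)\le g$. By Markov's inequality, this has probability at least $3/4$.

The expected number of visits used by those of the first $q$ further critic steps that do occur is at most $q\sqrt t\le t/16$. Hence, with probability at least $1/2$, all $q$ occur within $t/4$ visits to $[0,1]$.

This event is independent of the recovery times $Z_0,\dots,Z_q$, which are independent copies of $Z$. On it, either all $q+1$ recoveries finish within the $t-1$ steps, or at least $t-1-t/4\ge t/2$ of those steps are spent outside $\mathbb G$. Using $\frac12\min\{x,1\}\le1-e^{-x}\le\min\{x,1\}$, we get
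$$V\ge\frac14\,\mathbb E\min\Big\{\sum_{i=0}^qZ_i,\ t\Big\}\ge\frac t4\Big(1-\big(\mathbb Ee^{-Z/t}\big)^{q+1}\Big)\ge\frac1{16}\min\big\{t,\ (q+1)\,\mathbb E\min\{Z,t\}\big\}.$$
Since $m(t)\asymp\mathbb E\min\{Z,t\}$, the theorem follows. $\blacksquare$

For $Z\equiv1$, each step outside $\mathbb G$ follows a base step. So the count in (C4) is optimal, and the logarithm in (C6) cannot be removed when there are two invariant classes.

Theorems 2 and 3 also identify which recovery tails a critic-independent guarantee can tolerate. We have
$$\mathbb P[Z>t]\le\frac{\mathbb E\min\{Z,t\}}t\le t^{-1/2}+\mathbb P[Z>\sqrt t\,].$$
Hence, in the two-class environment, $\mathbb P[S_t\notin\mathbb G]\to0$ uniformly over all $1$-confined wrappers with a given majorant $\bar\rho$ if and only if $\mathbb P[Z>t]=o(1/\log t)$.
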